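# A Short Proof of the Transductive Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Mohri and Yang [2017], which bounds the transductive regret and the per-iteration cost of their algorithm FASTTRANSDUCE. The algorithm and the hypotheses are unchanged. The original analysis compares the learner's distribution with the stationary distribution of a Markov chain and relies on a convergence theorem for the reduced power method. We show that neither is needed: once a suitable constant is subtracted from the loss vector, the error of each round is a telescoping sum. The same argument yields their theorems on swap regret and time-selection transductive regret.

## 1 Introduction

In prediction with expert advice, a learner repeatedly chooses a distribution over $N$ experts and pays its expected loss [Cesa-Bianchi and Lugosi, 2006]. One way to judge the learner is to ask how much it would have gained by modifying its own actions. Modifications that depend only on the current action give *internal regret* [Foster and Vohra, 1997] and *swap regret* [Blum and Mansour, 2007]. Those that also see a bounded history give *conditional swap regret* [Mohri and Yang, 2014]. Mohri and Yang [2017] unified these notions as *transductive regret*, where the modification is computed by a weighted finite-state transducer. Their analysis has two parts.

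The first is the reduction of Blum and Mansour [2007]. Several external regret algorithms supply the rows of a stochastic matrix, and the learner plays a fixed point of that matrix. It is known that an approximate fixed point suffices in such reductions [Hazan and Kale, 2007, Gordon et al., 2008].

The second concerns efficiency. The fixed point is replaced by the output of the reduced power method (RPM) of Nesterov and Nemirovski [2015]. The proof of Mohri and Yang passes from this output to the exact stationary distribution and back, paying for each passage with the convergence theorem for RPM. The approximate fixed-point formulation shortens that bookkeeping, but it does not supply the error bound. More recently, Zhang et al. [2024] avoided convergence theorems by averaging ordinary power iterates, whose errors telescope. Their argument requires order $\sqrt t$ iterations at round $t$, whereas the theorem allows only order $\log t$. Doeblin's classical contraction argument does give a logarithmic count, but for the last iterate of the ordinary power method, which is not what the algorithm plays.

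In this paper, we show that telescoping applies to RPM itself, at a geometric rate, once the loss vector is centered. This reduces the second part to a one-line calculation (Section 3), from which we deduce the main theorem (Section 4) and its time-selection version (Section 5). The matrix splitting behind RPM is classical [Athreya and Ney, 1978, Nummelin, 1978], and centering is a familiar device for Poisson's equation [Glynn and Meyn, 1996]. Our contribution is to use them to remove the stationary distribution from this analysis.

## 2 Preliminaries and notation

Let $\Sigma$ be a set of $N\ge2$ experts. At round $t\in[T]$, the learner chooses a distribution $\mathsf p_t$, draws $x_t\sim\mathsf p_t$, and observes a loss vector $\mathbf l_t\in[0,1]^N$. Vectors are columns, $\mathbf 1$ is the all-ones vector, and $\mathrm{Id}$ is the identity matrix. A square matrix is *stochastic* if its rows are distributions.

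An algorithm over $S\subseteq\Sigma$ admits a *data-dependent regret bound* with constant $C$ if, on any sequence of losses $\mathbf f_1,\dots,\mathbf f_m\in[0,1]^S$, its distributions $\mathsf q_1,\dots,\mathsf q_m$ satisfy

$$
\sum_{k=1}^m(\mathsf q_k-\mathsf w)^\top\mathbf f_k\le C\sqrt{L\log N},\qquad L=\sum_{k=1}^m\mathsf q_k^\top\mathbf f_k, \tag{1}
$$

for every distribution $\mathsf w$ over $S$. By linearity, this is the same as competing with single experts.

Complexity is measured in arithmetic operations. As is implicit in the original analysis, querying or updating such an algorithm takes time linear in its number of experts.

## 3 Analysis of one round for swap regret

In this section, we isolate the step common to the algorithms we study. For swap regret, $N$ sub-algorithms supply the rows of a stochastic matrix $\mathbf Q$. The learner plays $\mathsf p$ and charges the loss vector $\mathsf p_i\mathbf l$ to the $i$th sub-algorithm. The learner then loses $\mathsf p^\top\mathbf l$, while the sub-algorithms together lose $\mathsf p^\top\mathbf Q\mathbf l$. Only the difference of these two numbers needs to be controlled. Algorithm 1 describes how Mohri and Yang choose $\mathsf p$.

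---

**Algorithm 1:** STEP$(\mathbf Q,t)$; $\mathbf Q$ is stochastic with at most $N$ rows.

1. $c_j\leftarrow\min_i\mathbf Q_{ij}$ for each $j$; $\quad a\leftarrow\|\mathbf c\|_1$; $\quad\tau\leftarrow\Big\lceil\frac{\log(1/\sqrt t)}{\log(1-a)}\Big\rceil$
2. **if** $\tau\ge N$ **then return** FIXED-POINT$(\mathbf Q)$
3. $\mathsf v\leftarrow\mathbf c/a$; $\quad\mathbf R\leftarrow\mathbf Q-\mathbf 1\mathbf c^\top$; $\quad\mathbf s^\top\leftarrow\sum_{k=0}^{\tau}\mathsf v^\top\mathbf R^k$
4. **return** $\mathbf s/\|\mathbf s\|_1$

---

We take $\tau=0$ when $a=1$ and $\tau=\infty$ when $a=0$. FIXED-POINT is the standard $O(N^3)$ linear-system routine returning a distribution $\mathsf p$ with $\mathsf p^\top\mathbf Q=\mathsf p^\top$. We write $\alpha(\mathbf Q)$ for $a$, the sum of the column minima of $\mathbf Q$.

**Lemma 1.** *The output $\mathsf p$ of* STEP$(\mathbf Q,t)$ *is a distribution and, for every $\mathbf l$ with entries in $[0,1]$,*

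$$\mathsf p^\top(\mathrm{Id}-\mathbf Q)\,\mathbf l\le 1/\sqrt t.$$

Appendix A contains the proof. The left-hand side does not change when a constant is subtracted from all the losses, so we may arrange that $\mathbf c^\top\mathbf l=0$. On such a vector, $\mathbf Q$ and $\mathbf R$ agree, and the factor $\mathrm{Id}-\mathbf R$ collapses the sum defining $\mathbf s$.

## 4 Analysis for transductive regret

We first express the definitions of Mohri and Yang [2017] in matrix form, and then state their theorem with explicit constants.

### 4.1 Transducers as stochastic matrices

A weighted finite-state transducer (WFST) has a finite set of states, an initial state $u_1$, and transitions that each carry an input label, an output label and a non-negative weight. Labels belong to $\Sigma$. Let $\Sigma_u\neq\emptyset$ be the set of input labels of the transitions leaving state $u$. For $i\in\Sigma_u$, the transitions leaving $u$ with input $i$ are required to have a common destination $\delta(u,i)$, output labels in $\Sigma_u$, and total weight one.

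Let $\mathbf W_u(i,j)$ be the total weight of the transitions leaving $u$ with input $i$ and output $j$. Then $\mathbf W_u$ is a stochastic matrix indexed by $\Sigma_u$.

### 4.2 Transductive regret

Let $\mathcal T$ be a family of WFSTs that differ only in their output labels and weights. We identify each member with its matrices $\mathbf W=(\mathbf W_u)_u$ and set $|\mathsf E_{\mathcal T}|_{\mathsf{in}}=\sum_u|\Sigma_u|$.

The learner's actions determine the states $u_{t+1}=\delta(u_t,x_t)$, which are the same for all members of $\mathcal T$. At round $t$, the learner plays in $\Sigma_{u_t}$, and we restrict $\mathsf p_t$ and $\mathbf l_t$ to that set. The transducer replaces action $i$ with $j$ with probability $\mathbf W_{u_t}(i,j)$. The transductive regret of an algorithm $\mathcal A$ is therefore

$$
\mathrm{Reg}_T(\mathcal A,\mathcal T)=\sup_{\mathbf W\in\mathcal T}\ \sum_{t=1}^T\mathsf p_t^\top(\mathrm{Id}-\mathbf W_{u_t})\,\mathbf l_t. \tag{2}
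$$

### 4.3 Algorithm and guarantee

FASTTRANSDUCE keeps one sub-algorithm $\mathcal A_{u,i}$ over $\Sigma_u$ for each state $u$ and each $i\in\Sigma_u$.

---

**Algorithm 2:** FASTTRANSDUCE, round $t$.

1. Form $\mathbf Q_t$, whose row $i\in\Sigma_{u_t}$ is the current distribution $\mathsf q_{t,i}$ of $\mathcal A_{u_t,i}$.
2. Set $\mathsf p_t\leftarrow$ STEP$(\mathbf Q_t,t)$, draw $x_t\sim\mathsf p_t$, and observe $\mathbf l_t$.
3. Charge $\mathsf p_{t,i}\mathbf l_t$ to $\mathcal A_{u_t,i}$ for each $i\in\Sigma_{u_t}$.
4. Set $u_{t+1}\leftarrow\delta(u_t,x_t)$.

---

We read two indices of the original pseudocode as its proof does: each RPM iterate is computed from the preceding one, and losses are charged at the state occupied before the move.

**Theorem 2** (Mohri and Yang [2017], Theorem 2). *Suppose that every $\mathcal A_{u,i}$ satisfies (1). Then, for all losses and all outcomes of the draws,*

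$$
\mathrm{Reg}_T(\mathrm{FASTTRANSDUCE},\mathcal T)\le C\sqrt{T\,|\mathsf E_{\mathcal T}|_{\mathsf{in}}\log N}+2\sqrt T.
$$

*If, in addition, $\alpha(\mathbf Q_t)\ge\alpha>0$ for all $t$, then each round costs $O\big(N^2\min\big\{\frac{\log T}{\log(1/(1-\alpha))},N\big\}\big)$.*

Here and below, the minimum is understood to be at least one. The proof, in Appendix B, combines Lemma 1 with the row-by-row accounting of Blum and Mansour [2007].

With a single state and $\Sigma_u=\Sigma$, the algorithm is FASTSWAP and $|\mathsf E_{\mathcal T}|_{\mathsf{in}}=N$. Thus, the theorem includes the $O(\sqrt{TN\log N})$ swap regret guarantee and the complexity bound in Theorem 1 of Mohri and Yang [2017].

## 5 Time-selection transductive regret

In this section, we apply Lemma 1 to the time-selection setting [Blum and Mansour, 2007, Khot and Ponnuswami, 2008]. Given a finite family $\mathcal I$ of functions $I\colon\mathbb N\to[0,1]$, the regret is defined as in (2), with the $t$th term multiplied by $I(t)$ and the supremum also taken over $I\in\mathcal I$.

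The algorithm FASTTIMESELECTTRANSDUCE keeps a copy $(\mathcal A_{I,u,i})_{u,i}$ of the sub-algorithms for each $I$. At round $t$, this copy supplies a matrix $\mathbf M_{t,I}$ as in Algorithm 2, and a further algorithm $\mathcal A_{\mathcal I}$ supplies a distribution $\mathsf r_t$ over $\mathcal I$. The learner plays $\mathsf p_t=$ STEP$(\mathbf Q_t,t)$, where

$$
\mathbf Q_t=\frac1{Z_t}\sum_I\mathsf r_{t,I}\,I(t)\,\mathbf M_{t,I},\qquad Z_t=\sum_I\mathsf r_{t,I}\,I(t).
$$

If $Z_t=0$, any $\mathbf M_{t,I}$ serves as $\mathbf Q_t$. The learner then charges $I(t)\mathsf p_{t,i}\mathbf l_t$ to $\mathcal A_{I,u_t,i}$, and charges $\mathcal A_{\mathcal I}$ the losses $h_{t,I}=I(t)\,\mathsf p_t^\top(\mathbf M_{t,I}-\mathrm{Id})\mathbf l_t\in[-1,1]$.

**Theorem 3** (Mohri and Yang [2017], Theorem 3). *Suppose that every $\mathcal A_{I,u,i}$ satisfies (1) and that $\mathcal A_{\mathcal I}$ has external regret at most $C'\sqrt{T\log|\mathcal I|}$. Then the time-selection transductive regret is at most*

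$$C'\sqrt{T\log|\mathcal I|}+C\sqrt{T\,|\mathsf E_{\mathcal T}|_{\mathsf{in}}\log N}+2\sqrt T.$$

*If, in addition, $\alpha(\mathbf M_{t,I})\ge\alpha>0$ for all $t$ and $I$, then each round costs $O\big(N^2\big(\min\big\{\frac{\log T}{\log(1/(1-\alpha))},N\big\}+|\mathcal I|\big)\big)$.*

The proof appears in Appendix C.

We do not treat the sleeping experts extension of Mohri and Yang [2017], whose regret definition (their Equation 6) needs a correction. With all experts awake, all losses equal to one and a uniform comparator $\mathsf u$, the printed expression equals $T-T/N$ for every learner.

## 6 Conclusion

We proved the regret and complexity guarantees of FASTTRANSDUCE, and of its swap and time-selection versions, using a telescoping sum and the Cauchy–Schwarz inequality. Regret depends on the reduced power method only through one scalar per round. That scalar can be bounded directly, without showing that the method converges.

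## A Proof of Lemma 1

*Proof.* If $\tau\ge N$, then $\mathsf p$ is a fixed point and the left-hand side is zero. Otherwise, $\mathsf v$ is a distribution and $\mathbf R$ is non-negative with row sums $1-a$. Hence $\mathbf s\ge\mathsf v$ entrywise, so $\mathsf p$ is a distribution and $\|\mathbf s\|_1\ge1$.

Let $\mathbf g=\mathbf l-(\mathsf v^\top\mathbf l)\mathbf 1$. Then $\|\mathbf g\|_\infty\le1$ and $\mathsf v^\top\mathbf g=\mathbf c^\top\mathbf g=0$, so $\mathbf Q\mathbf g=\mathbf R\mathbf g$. Since $\mathbf Q\mathbf 1=\mathbf 1$, it follows that $(\mathrm{Id}-\mathbf Q)\mathbf l=(\mathrm{Id}-\mathbf R)\mathbf g$. Therefore,

$$
\mathbf s^\top(\mathrm{Id}-\mathbf Q)\mathbf l=\sum_{k=0}^{\tau}\mathsf v^\top(\mathbf R^k-\mathbf R^{k+1})\mathbf g=-\mathsf v^\top\mathbf R^{\tau+1}\mathbf g\le(1-a)^{\tau+1}\le\frac1{\sqrt t}.
$$

The two inequalities follow from the row sums of $\mathbf R$ and the choice of $\tau$. Dividing by $\|\mathbf s\|_1\ge1$ completes the proof. $\square$

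## B Proof of Theorem 2

*Proof.* Fix $\mathbf W\in\mathcal T$ and write $\mathrm{Id}-\mathbf W_{u_t}=(\mathrm{Id}-\mathbf Q_t)+(\mathbf Q_t-\mathbf W_{u_t})$ in (2). By Lemma 1, the first part contributes at most $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.

For the second part, let $\mathsf w_{u,i}$ be row $i$ of $\mathbf W_u$ and let $L_{u,i}$ be the cumulative loss of $\mathcal A_{u,i}$. Then $\sum_{u,i}L_{u,i}=\sum_t\mathsf p_t^\top\mathbf Q_t\mathbf l_t\le T$. By (1) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\sum_{t=1}^T\mathsf p_t^\top(\mathbf Q_t-\mathbf W_{u_t})\mathbf l_t
&=\sum_{u,i}\ \sum_{t\colon u_t=u}(\mathsf q_{t,i}-\mathsf w_{u,i})^\top(\mathsf p_{t,i}\mathbf l_t)\\
&\le\sum_{u,i}C\sqrt{L_{u,i}\log N}\ \le\ C\sqrt{T\,|\mathsf E_{\mathcal T}|_{\mathsf{in}}\log N}.
\end{aligned}\tag{3}
$$

This proves the regret bound.

A round spends $O(N^2)$ on the at most $N$ sub-algorithms of the current state and on forming $\mathbf c$ and $\mathbf R$. It then performs $\tau$ vector–matrix products if $\tau<N$, and one $O(N^3)$ solve otherwise, which costs $O(N^2\min\{\tau,N\})$. Finally, $\alpha(\mathbf Q_t)\ge\alpha$ gives $\tau\le1+\frac{\log T}{2\log(1/(1-\alpha))}$. $\square$

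## C Proof of Theorem 3

*Proof.* By Lemma 1 and $0\le Z_t\le1$, the loss of $\mathcal A_{\mathcal I}$ at round $t$ satisfies

$$\sum_I\mathsf r_{t,I}h_{t,I}=-Z_t\,\mathsf p_t^\top(\mathrm{Id}-\mathbf Q_t)\mathbf l_t\ge-1/\sqrt t.$$

Its regret bound thus gives $-\sum_th_{t,I}\le C'\sqrt{T\log|\mathcal I|}+2\sqrt T$ for every $I$. Moreover, for any $\mathbf W\in\mathcal T$,

$$
\sum_{t=1}^TI(t)\,\mathsf p_t^\top(\mathrm{Id}-\mathbf W_{u_t})\mathbf l_t=-\sum_{t=1}^Th_{t,I}+\sum_{t=1}^T\mathsf p_t^\top(\mathbf M_{t,I}-\mathbf W_{u_t})\big(I(t)\mathbf l_t\big).
$$

Calculation (3) does not depend on how $\mathsf p_t$ is chosen. It therefore bounds the last sum, with $\mathbf M_{t,I}$ and $I(t)\mathbf l_t$ in place of $\mathbf Q_t$ and $\mathbf l_t$. This proves the regret bound.

The function $\alpha(\cdot)$ is a sum of minima of linear functions, hence concave, so $\alpha(\mathbf Q_t)\ge\alpha$. The cost of STEP is then as in Appendix B, and all other operations cost $O(N^2|\mathcal I|)$. $\square$
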